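\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{natbib}
\usepackage[margin=1in]{geometry}

\newcommand{\R}{\mathbf{R}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\one}{\mathbf{1}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{assumption}{Assumption}[section]

\begin{document}

\title{\bf Can a Regression Replace the Kalman Filter?\\ Minimax Rates for Nowcasting}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent This paper determines how well the optimal nowcast can be learned when a high-dimensional approximate dynamic factor model generates the data, the target is sampled less often than the indicators, and the indicators are published with different delays. We show that the Kalman weights have an $\ell_1$ norm bounded independently of the number of indicators and of the strength of the factors. The sparse-group LASSO MIDAS regression therefore converges to the infeasible Kalman filter without any sparsity. We then derive the minimax rate of the excess nowcast risk. Both that regression and the usual factor model filter can miss this rate by a power of the sample size. The rate is attained adaptively by a new estimator, which first trains the sparse-group LASSO to predict the factors as they are measured later, once all releases have arrived.
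\end{abstract}

\section{Introduction}

Quarterly GDP has to be inferred from monthly, weekly, and daily indicators long before it is published. A few of these indicators appear promptly, most appear with a delay, and many are only loosely related to the business cycle. There are two leading ways to combine them. The first fits a dynamic factor model with mutually uncorrelated idiosyncratic components and runs the Kalman filter; see \cite{grs}, \cite{dgr}, and \cite{bok}. The second regresses the target on the available releases, with a penalty. \cite{bgs} develop this approach by combining mixed data sampling (MIDAS) regressions with the sparse-group LASSO (sg-LASSO) of \cite{simon}. They report that it matches or beats the factor model of the Federal Reserve Bank of New York when both use the same macroeconomic inputs.

Their theory does not say when this should happen. It compares the sg-LASSO with a sparse linear predictor, whereas the Kalman filter spreads its weight over the whole panel, and the evidence for sparsity in economic data is weak; see \cite{glp}. Three questions remain. Can the penalized regression reproduce the Kalman filter when the factor model is true? Can it do better than the filter used in practice? Is either method the best way to use the data?

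We answer these questions for approximate factor models in the sense of \cite{cr}, where the idiosyncratic components may be weakly correlated. There are $N$ indicators, $T$ observations of the target, and $m$ observations of each indicator per low-frequency period. Roughly speaking, $D$ indicators load on the factors, and $d\le D$ of these are published without delay. The number $\eta\in[0,1]$ bounds the total absolute covariance between the idiosyncratic part of the target and those of the indicators. Our main result is that the minimax excess risk over the Kalman filter with known parameters is of order
\begin{equation}\label{eq:rate}
\cR=\sqrt{\frac{\log N}{d\,mT}}+\left(\frac1D\wedge\sqrt{\frac{\log N}{T}}\right)+\eta\sqrt{\frac{\log N}{T}}
\end{equation}
in data-rich environments, whenever $\cR\ge(\log N)^2/T$.

In comparison, the sg-LASSO-MIDAS regression has excess risk at most of order $\sqrt{\log N/T}$. The filter that ignores idiosyncratic cross-correlations has worst-case excess risk of order $1/d$, even when $\eta=0$ and all other parameters are known. The regression thus wins when timely information is scarce, although a factor model generates the data. But neither method is optimal in general. For example, let $m$ be fixed, $\eta=0$, $d\sim\sqrt T$, and $D\ge T$. Up to logarithms, both methods have worst-case excess risk $T^{-1/2}$, and the minimax rate is $T^{-3/4}$.

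The optimal estimator changes the dependent variable. In the historical sample the late releases have all arrived, so the factors can be measured accurately in hindsight. We regress these measurements on the data that were available in real time, and add the fitted values to the sg-LASSO-MIDAS regression without a penalty. The high-dimensional part of the filter is then learned from $mT$ observations with noise variance of order $1/d$, in place of $T$ observations with noise variance of order one.

Several strands of work are related. \cite{bgw} compare MIDAS regressions with the Kalman filter in small systems. \cite{sw}, \cite{dgr}, and \cite{dmgr} study principal components, misspecified Kalman smoothers, and ridge regression when the factors are pervasive, and \cite{bn} document the cost of correlated idiosyncratic errors. \cite{fmm}, \cite{bs}, and \cite{bbgs} add estimated factors to sparse regressions, and \cite{hl} study mixed frequency forecasts with weak factors. The last step of our estimator is a factor-augmented regression of this kind, and what is new is the construction of its factors. Training on information that is unavailable at prediction time is known as learning with privileged information; see \cite{vv} and, for an efficiency gain in linear Gaussian systems, \cite{karlsson}. Risk bounds over $\ell_1$ balls go back to \cite{gr}, and \cite{rwy} give minimax rates over such balls. To our knowledge, neither the minimax rate for nowcasting with publication delays nor the polynomial gain from training in hindsight has been obtained before.

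Section~\ref{sec:model} describes the model and the estimators. Section~\ref{sec:theory} establishes the minimax rate. Section~\ref{sec:compare} shows where the two standard methods fall short, and Section~\ref{sec:conclusion} concludes. All proofs are in the Appendix.

\paragraph{Notation:} We write $[N]=\{1,\dots,N\}$, $a\wedge b=\min\{a,b\}$, and $a\vee b=\max\{a,b\}$. The $\ell_p$ norm of a vector is $|\cdot|_p$, and $\one_S$ is the indicator vector of a set $S$. The operator and Frobenius norms of a matrix are $\|\cdot\|$ and $\|\cdot\|_F$, and the $L_2$ norm of a random variable is $\|\cdot\|_2$. For a centered scalar process $U$, put
\[
\sigma(U)=\sup\Big\{\Big\|\sum_sa_sU_s\Big\|_2:\ a\text{ finitely supported},\ |a|_2\le1\Big\}.
\]
This seminorm is invariant under time shifts and does not increase under subsampling. Throughout,
\[
n=mT,\qquad \ell=\log N,\qquad \eps_T=\sqrt{\ell/T},\qquad \eps_n=\sqrt{\ell/n}.
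\]
The constants $c,C$ and those implicit in $\lesssim$, $\gtrsim$, and $\sim$ depend only on the fixed quantities $r,q,M,\nu,\epsilon$ and the tuning constants introduced below. They never depend on $N,T,m,d,D$, or $\eta$.

\section{Mixed frequency factor models and regressions}\label{sec:model}

Let $s\in\Z$ denote high-frequency time. The indicators $x_s\in\R^N$ and the low-frequency target $y_t$ follow
\begin{equation}\label{eq:model}
x_s=\Lambda f_s+e_s,\qquad y_t=\theta^\top F_{mt}+u_t,\qquad F_s=(f_s^\top,\dots,f_{s-q}^\top)^\top,
\end{equation}
where $f_s\in\R^r$ are latent factors, $\Lambda$ has rows $\Lambda_i^\top$, and $r,q\ge1$ are fixed and known. Series $i$ is published with a known delay $h_i\in\{0,\dots,q\}$. The data available at date $s$ form the \emph{vintage}
\[
z_s=(x_{s-j,i})_{(i,j)\in\cI},\qquad \cI=\{(i,j):\ i\in[N],\ j\ge h_i\}.
\]
A nowcast of $y_t$ is a linear filter $b^\top z_{mt}$ with $b\in\ell_2(\cI)$. The best one has weights $\beta$, which we call the \emph{Kalman weights}. When the model has a finite state-space form, $\beta^\top z_{mt}$ is the output of the steady-state Kalman filter run on the indicators with the true parameters. With $\Sigma=\Var(z_0)$ and $\|b\|_\Sigma^2=b^\top\Sigma b$, the excess risk of $b$ is
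\[
\cE(b)=\E(y_0-b^\top z_0)^2-\E(y_0-\beta^\top z_0)^2=\|b-\beta\|_\Sigma^2 .
\]
We evaluate estimated weights $\hat b$ by $\cE(\hat b)$.

The regressions use the $J$ latest releases of each series. Let $\cB$ be the space of weights supported on $\{(i,j):h_i\le j<h_i+J\}$. The historical sample consists of $(y_t)_{t\in[T]}$ and $(x_s)_{-J-q<s\le n}$. We write $Zb$ for the series $(b^\top z_s)_s$. The empirical inner product $\langle\cdot,\cdot\rangle_n$ averages over the dates $s\in[n]$, and $\langle\cdot,\cdot\rangle_T$ averages over $s=m,2m,\dots,mT$, with $y_t$ attached to date $mt$. The induced norms are $\|\cdot\|_n$ and $\|\cdot\|_T$.

The lags of one series form a group $b_{[i]}\in\R^J$, and $\|b\|_{2,1}=\sum_i|b_{[i]}|_2$. Given an orthogonal $J\times J$ dictionary matrix $\mathsf W$ and $\alpha\in[0,1]$, the sg-LASSO penalty is
\[
\Omega(b)=\alpha\sum_{i\in[N]}|\mathsf W^\top b_{[i]}|_1+(1-\alpha)\|b\|_{2,1}.
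\]
We take either unrestricted lags, $\mathsf W=I$, with any $\alpha$, or any other complete dictionary, such as the discrete Legendre polynomials, with $\alpha\le J^{-1/2}$. In both cases
\begin{equation}\label{eq:omega}
\|b\|_{2,1}\le\Omega(b)\le2|b|_1 .
\end{equation}
The sg-LASSO-MIDAS estimator of \cite{bgs}, which we call the \emph{direct} estimator, is
\begin{equation}\label{eq:direct}
\hat\beta^{\rm dir}\in\arg\min_{b\in\cB}\ \|y-Zb\|_T^2+2\lambda\Omega(b).
\end{equation}

Our proposal, the \emph{hindsight sg-LASSO}, has three steps.

\smallskip\noindent
\emph{Step 1: measure the factors in hindsight.} Let $\hat V=n^{-1}\sum_{s=1}^nx_sx_s^\top$. As in \cite{bl}, obtain $\tilde V$ by setting to zero all entries of absolute value at most $\tau$. Let $\hat\mu_1\ge\dots\ge\hat\mu_r$ be the largest eigenvalues of $\tilde V$, with orthonormal eigenvectors $v_k$. Let $W$ have columns $v_k/\sqrt{\hat\mu_k\vee1}$. Put $\tilde f_s=W^\top x_s$ and $\tilde F_s=(\tilde f_s^\top,\dots,\tilde f_{s-q}^\top)^\top$. Note that $\tilde F_s$ uses releases that were not available at date $s$.

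\smallskip\noindent
\emph{Step 2: learn to predict them in real time.} For each coordinate $\tilde F_k$ of $\tilde F$, compute the sg-LASSO in constrained form, using all high-frequency dates:
\[
\hat\Gamma_k\in\arg\min\{\|\tilde F_k-Zb\|_n^2:\ b\in\cB,\ \Omega(b)\le B\}.
\]
Collect these $r(q+1)$ columns in a matrix $\hat\Gamma$.

\smallskip\noindent
\emph{Step 3: link them to the target.} Put $\hat\beta=\hat\Gamma\hat a+\hat b$, where
\[
(\hat a,\hat b)\in\arg\min_{|a|_2\le B,\ b\in\cB}\ \|y-Z(\hat\Gamma a+b)\|_T^2+2\lambda\Omega(b).
\]

The nowcast $\hat\beta^\top z_{mt}$ uses published data only. Computing it takes one eigendecomposition and a fixed number of convex programs. No state-space model is fitted.

\section{Optimal nowcasting}\label{sec:theory}

\subsection{Approximate factor models and Kalman weights}

Fix $M\ge2r$ and $\nu>0$.

\begin{assumption}[Data]\label{as:data}
(i) The coordinates of $(f_s)$, $(e_s)$, and $(u_t)$ are $L_2$-convergent linear combinations of one countable family of independent, centered shocks with unit variances and sub-Gaussian norms at most $M$. (ii) The processes $(f_s)$ and $(e_s)$ are covariance stationary and mutually uncorrelated, and the second moments of $(u_t,(f_{mt+s},e_{mt+s})_{s\in\Z})$ do not depend on $t$. (iii) The factors follow a stable vector autoregression of order at most $q$, and the covariance operator $\Phi$ of $\mathbf f=(f_{-j})_{j\ge0}$ has spectrum in $[1/M,M]$. (iv) $|\theta|_2\le M$, $\sigma(u)^2\le M$, and $u_0$ is uncorrelated with $\mathbf f$.
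\end{assumption}

\noindent Targets that load on a bounded number of future factors, as GDP does early in the quarter, are covered. The predictable part of these factors is linear in $F_{mt}$, and the remainder belongs to $u_t$.

\begin{assumption}[Factor strength]\label{as:load}
We have $\max_i|\Lambda_i|_2\le M$. With $d_j=\sum_{i:h_i\le j}|\Lambda_i|_2$,
\[
\sum_{i:h_i\le j}\Lambda_i\Lambda_i^\top\succeq\frac{d_j}{M}I_r\quad\text{for all }j\ge0,\qquad d_0\ge d,\qquad d_q\ge D,
\]
where $1\le d\le D$ are integers.
\end{assumption}

\noindent The quantity $d_j$ is the effective number of informative series published within $j$ periods. It may be bounded, proportional to $N$, or anything in between. Most loadings may vanish, and the econometrician does not know which ones do.

For a vector $b$ indexed by $\cI$, let $b_j$ be its subvector at lag $j$. For such a vector and a matrix $A$ indexed by $\cI\times\cI$, define
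\[
|b|_{1,\nu}=\sum_{j\ge0}e^{\nu j}|b_j|_1,\qquad
\|A\|_\nu=\sup_{(i,j)}\sum_{(i',j')}e^{\nu|j-j'|}|A_{(i,j),(i',j')}| .
\]

\begin{assumption}[Idiosyncratic dependence]\label{as:idio}
The vector $\mathbf e=(e_{-j,i})_{(i,j)\in\cI}$ has an invertible covariance operator $\Psi$ with $\|\Psi\|_\nu\vee\|\Psi^{-1}\|_\nu\le M$, and $|\Cov(\mathbf e,u_0)|_{1,\nu}\le\eta\le1$.
\end{assumption}

\noindent The condition on $\Psi$ holds, for suitable $M$ and $\nu$, when the idiosyncratic components are independent AR(1) processes with coefficients bounded away from $\pm1$ and variances bounded away from zero and infinity. Since $\|\cdot\|_\nu$ is submultiplicative, it continues to hold after any perturbation of $\Psi$ that is small in this norm. No entry of $\Psi$ or $\Psi^{-1}$ has to be zero. The case $\eta=0$ is the conventional one, in which the indicators are related to the target only through the factors.

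Let $\cP(d,D,\eta)$ be the class of models satisfying Assumptions~\ref{as:data}--\ref{as:idio}. Let $\Gamma$ be the matrix for which $\Gamma^\top z_s$ is the linear projection of $F_s$ on $z_s$. Our first result uses second moments only.

\begin{theorem}\label{thm:weights}
There is $\mu>0$, depending only on $r,q,M,\nu$, such that for every model in $\cP(d,D,\eta)$:
\begin{enumerate}
\item[(i)] every column of $\Gamma$ satisfies $|\Gamma_k|_{1,\mu}\lesssim1$ and $\sigma(F_k-Z\Gamma_k)\lesssim d^{-1/2}$;
\item[(ii)] $\|\Gamma a\|_\Sigma\gtrsim|a|_2$ for all $a\in\R^{r(q+1)}$;
\item[(iii)] $\beta=\Gamma\theta+\beta^u$, where $|\beta^u|_{1,\mu}\lesssim\eta$. In particular, $|\beta|_{1,\mu}\lesssim1$.
\end{enumerate}
\end{theorem}

Every Kalman weight may be nonzero, yet their absolute sum is bounded. The publication delays are what makes this delicate. A handful of series may cover the latest month while thousands cover the month before, and a bound on $|\beta|_2$ would then give an $\ell_1$ bound that grows with $N$. The proof shows that the covariance between the filtering errors of $F_0$ and $f_{-j}$ is at most of order $e^{-2\mu j}/d_j$, for all $j$ at once.

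\subsection{Prediction properties}

\begin{assumption}[Dimensions and regularization]\label{as:tuning}
(i) $n\le N^2$, $\ell^3\le T$, and $N\ge N_0$. (ii) $J=\lceil c_J\ell\rceil$, $\tau=c_\tau\eps_n$, and $\lambda=c_\lambda\eps_T$. The constants $c_J,c_\tau,B,c_\lambda,N_0$ are chosen sufficiently large, in this order, given $r,q,M,\nu$.
\end{assumption}

\noindent The number of indicators may be as large as $\exp(T^{1/3})$. The tuning parameters do not involve $d$, $D$, or $\eta$.

\begin{theorem}\label{thm:upper}
Suppose that Assumption~\ref{as:tuning} holds. For every model in $\cP(d,D,\eta)$, with probability at least $1-1/N$,
\[
\cE(\hat\beta^{\rm dir})\lesssim\eps_T,\qquad \Omega(\hat\beta^{\rm dir})\lesssim1,
\]
and
\[
\cE(\hat\beta)\lesssim\frac{\eps_n}{\sqrt d}+\Big(\frac1D\wedge\eps_T\Big)+\eta\,\eps_T+\frac{\ell^2}{T}=\cR+\frac{\ell^2}{T}.
\]
\end{theorem}

The first bound answers our first question: the direct regression learns the Kalman filter, with no sparsity and at any factor strength allowed by Assumption~\ref{as:load}. Given Theorem~\ref{thm:weights}, it follows from an argument in the tradition of \cite{gr}. The second bound is never of larger order than the first. The next result shows that it cannot be improved.

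\begin{theorem}\label{thm:lower}
Fix $\epsilon\in(0,1)$. Suppose that Assumption~\ref{as:tuning} holds, with $N_0$ also depending on $\epsilon$, and that
\begin{equation}\label{eq:rich}
d\,n\le N^{2-2\epsilon},\qquad D\le N/(16r).
\end{equation}
If $\cR\ge\ell^2/T$, then
\[
\inf_{\hat b}\ \sup_{\cP(d,D,\eta)}\Pr\big(\cE(\hat b)\ge c\,\cR\big)\ge\frac12,
\]
where the infimum is over all measurable maps from the historical sample to $\ell_2(\cI)$. The supremum may be restricted to Gaussian models.
\end{theorem}

\begin{corollary}\label{cor:minimax}
Under the conditions of Theorem~\ref{thm:lower}, the minimax rate of the excess nowcast risk over $\cP(d,D,\eta)$ is $\cR$. The hindsight sg-LASSO attains it without knowledge of $d$, $D$, or $\eta$. The direct estimator attains it if $dm\lesssim1$, or $D\lesssim1/\eps_T$, or $\eta\gtrsim1$.
\end{corollary}

The infimum in Theorem~\ref{thm:lower} includes the Kalman filter of every linear state-space model, however its parameters are estimated.

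\begin{remark}
Each term of $\cR$ has its own source. The first is the cost of learning how the other series can cancel the idiosyncratic noise in the $d$ timely informative ones. It remains even if the historical factors are revealed. The second arises because a panel with $D$ informative series does not identify the factors exactly. It remains even if the distribution of the entire panel is known, so it cannot be reduced by sampling the indicators more often. The third is the cost of learning the link between the indicators and the idiosyncratic part of the target.
\end{remark}

\begin{remark}
In the models behind the first term, the series that cancel the noise have zero loadings and are uncorrelated with the target. A screening rule based on either quantity would discard them. Large nontraditional data sets, such as news attention series, can therefore improve a nowcast without being cyclical.
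\end{remark}

\section{Regressions versus dynamic factor models}\label{sec:compare}

We now examine the two standard methods. Let $\beta^{\rm diag}$ be the Kalman weights computed from the true model after the covariances between idiosyncratic components of different series are set to zero. This is the conventional filter with no estimation error.

Call a convex function $\mathrm{pen}:\cB\to\R\cup\{\infty\}$, not identically infinite, a \emph{symmetric penalty} if it is unchanged when series with the same delay are permuted. Examples are the LASSO, the group LASSO, the elastic net, and the sg-LASSO with any dictionary, complete or not, in penalized or constrained form.

\begin{theorem}\label{thm:compare}
Suppose that Assumption~\ref{as:tuning} and condition (\ref{eq:rich}) hold.
\begin{enumerate}
\item[(i)] $\sup_{\cP(d,D,0)}\cE(\beta^{\rm diag})\sim1/d$.
\item[(ii)] Let $N\to\infty$ with $(d\vee\ell)\ell^2=o(T)$. There are Gaussian models in $\cP(d,D,0)$ under which the following holds with probability tending to one. For every symmetric penalty, every minimizer $\check b$ of $\|y-Zb\|_T^2+\mathrm{pen}(b)$ satisfies
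\[
\cE(\check b)+\frac{\ell^2}{T}\|\check b\|_{2,1}^2\gtrsim\frac1d\wedge\eps_T .
\]
If $\check b$ uses at most $T$ series, then also $\cE(\check b)\gtrsim\ell^{-2}(d^{-1}\wedge\eps_T)$.
\end{enumerate}
\end{theorem}

Part (ii) holds for all penalties simultaneously, so it covers cross-validation and any other data-driven tuning. The sg-LASSO always has a solution that uses at most $T$ series; see the end of the Appendix. For the tuning in Assumption~\ref{as:tuning}, the group norm is bounded by Theorem~\ref{thm:upper}, and no logarithm is lost.

Suppose that $\eta=0$ and that the conditions of part (ii) hold. If $d\lesssim1/\eps_T$, the worst-case rate of the direct regression is exactly $\eps_T$. It improves on the conventional filter when $d=o(1/\eps_T)$, which answers our second question. The answer to the third is negative. The ratio of $\cR$ to $d^{-1}\wedge\eps_T$ tends to zero whenever
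\[
dm\to\infty\qquad\text{and}\qquad D/(d\vee\eps_T^{-1})\to\infty .
\]
In this range the hindsight sg-LASSO has a strictly better worst-case rate than both methods. For instance, let $m$ be fixed, let $N$ be polynomial in $T$ and satisfy (\ref{eq:rich}), let $D\ge T$, and let $d\sim T^\gamma$ with $0<\gamma\le1/2$. Up to logarithms, the worst-case rates are as follows.
\begin{center}
\begin{tabular}{ccc}
\hline
Conventional filter & Direct sg-LASSO-MIDAS & Hindsight sg-LASSO (minimax)\\
\hline
\rule{0pt}{14pt}$T^{-\gamma}$ & $T^{-1/2}$ & $T^{-(1+\gamma)/2}$\\
\hline
\end{tabular}
\end{center}

\section{Conclusion}\label{sec:conclusion}

Penalized MIDAS regressions do not need a sparse economy. In an approximate dynamic factor model the optimal filter has a bounded $\ell_1$ norm, so the sg-LASSO learns it, including the corrections that the conventional filter omits. The target, however, is a noisy and infrequent training signal. Training on the factors as measured in hindsight can reduce the excess risk by a power of the sample size, and attains the minimax rate.

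The analysis has limits. Our upper bounds assume sub-Gaussian shocks, which is stronger than the moment conditions of \cite{bgs}. The benchmark filter uses the indicators but not lags of the target. The number of factors is taken as known, and the exact rate is left open when $\cR<(\log N)^2/T$. The size of the gain in samples of the length found in macroeconomics remains to be measured.

\newpage
\setcounter{section}{0}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}
\renewcommand{\thesection}{A.\arabic{section}}
\begin{center}{\LARGE\textbf{APPENDIX}}\end{center}

\section{Kalman weights}

Let $H_j$ be the matrix with rows $\Lambda_i^\top$, $h_i\le j$. Put $H=\mathrm{diag}(H_0,H_1,\dots)$ and $Q=\Psi^{-1}$. Then $z_0=H\mathbf f+\mathbf e$ and $\Sigma=H\Phi H^\top+\Psi$. The sequence $(d_j)$ is nondecreasing, at least one, and constant from $j=q$ on. By Assumption~\ref{as:load},
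\begin{equation}\label{eq:H}
M^{-1}d_jI\preceq H_j^\top H_j\preceq Md_jI,\qquad |H_jw|_1\le d_j|w|_2,\qquad |H_jw|_\infty\le M|w|_2 .
\end{equation}
By the Schur test, $\Psi$ has spectrum in $[1/M,M]$. The block $Q_{jl}$ between lags $j$ and $l$ has absolute row sums, absolute column sums, and operator norm at most $Me^{-\nu|j-l|}$. Also, $|Qb|_{1,\mu}\le M|b|_{1,\mu}$ for $0\le\mu\le\nu$.

\begin{proof}[Proof of Theorem~\ref{thm:weights}]
Put $G=\Phi^{-1}+H^\top QH$. For a square summable sequence $g=(g_j)_{j\ge0}$ in $\R^r$, define
\[
w=G^{-1}g,\qquad \mathcal Kg=QHw .
\]
Then $\Sigma\mathcal Kg=H\Phi(H^\top QH+\Phi^{-1})w=H\Phi g=\Cov(z_0,g^\top\mathbf f)$. Hence $\mathcal Kg$ gives the weights of the projection of $g^\top\mathbf f$ on $z_0$. In particular, $\Gamma a=\mathcal Ka$, where $a$ is padded with zeros. Since $g-H^\top\mathcal Kg=\Phi^{-1}w$, the projection error is
\begin{equation}\label{eq:error}
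g^\top\mathbf f-(\mathcal Kg)^\top z_0=(\Phi^{-1}w)^\top\mathbf f-(\mathcal Kg)^\top\mathbf e .
\end{equation}

We first bound the blocks of $G$. For unit vectors $v,v'\in\R^r$, equation (\ref{eq:H}) gives
\[
|v^\top H_j^\top Q_{jl}H_lv'|\le|H_jv|_1\,Me^{-\nu|j-l|}\,|H_lv'|_\infty\le M^2d_je^{-\nu|j-l|}.
\]
By symmetry, the same bound holds with $d_l$ in place of $d_j$. The operator $\Phi^{-1}$ has norm at most $M$. Its blocks vanish for $|j-l|>q$, because it equals $\mathcal A^\top\mathcal A$, where the banded triangular operator $\mathcal A$ maps $\mathbf f$ to the standardized autoregressive innovations. Therefore, with $\mathsf D=\mathrm{diag}(d_jI_r)_{j\ge0}$,
\begin{equation}\label{eq:G}
\|G_{jl}\|\le C_0e^{-\nu|j-l|}(d_j\wedge d_l),\qquad G\succeq M^{-2}\mathsf D .
\end{equation}

Next we invert $G$ on the lags $j\ge k$, for $k\in\{0,\dots,q\}$, by the conjugation argument of \cite{ct}. Let $G^{(k)}$ and $\tilde G$ be the restrictions of $G$ and of $\mathsf D^{-1/2}G\mathsf D^{-1/2}$ to these lags. Then $\tilde G\succeq M^{-2}I$ and $\|\tilde G_{jl}\|\le C_0e^{-\nu|j-l|}$. Choose $\mu\in(0,\nu/4)$ so small that
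\[
C_0\sum_{l\in\Z}(e^{2\mu|l|}-1)e^{-\nu|l|}\le\frac1{2M^2}.
\]
For $U=\mathrm{diag}(e^{2\mu(j\wedge L)}I_r)_{j\ge k}$, the Schur test gives $\|U\tilde GU^{-1}-\tilde G\|\le1/(2M^2)$. Hence $\|U\tilde G^{-1}U^{-1}\|\le2M^2$. Letting $L\to\infty$, we see that $\tilde G^{-1}$ has norm at most $2M^2$ with respect to
\[
|g|_*=\Big(\sum_je^{4\mu j}|g_j|_2^2\Big)^{1/2}.
\]
Since $d_j\ge d_k$ for $j\ge k$, the inverse of $G^{(k)}$ has norm at most $2M^2/d_k$ with respect to $|\cdot|_*$.

Now let $|g|_*\le1$. The rows $j\ge k$ of $Gw=g$ read $G^{(k)}w_{\ge k}=g_{\ge k}-\sum_{l<k}G_{\ge k,l}w_l$. By (\ref{eq:G}), $|G_{\ge k,l}w_l|_*\lesssim d_l|w_l|_2$ for $l<k\le q$. This is where the minimum in (\ref{eq:G}) is needed. It follows that
\[
d_k|w_{\ge k}|_*\lesssim1+\sum_{l<k}d_l|w_l|_2 .
\]
Induction over $k=0,\dots,q$ gives $d_k|w_{\ge k}|_*\lesssim1$. As $d_j=d_q$ for $j\ge q$, we obtain
\begin{equation}\label{eq:w}
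|w_j|_2\lesssim e^{-2\mu j}/d_j\qquad\text{for all }j\ge0 .
\end{equation}
By (\ref{eq:H}) and (\ref{eq:w}), $|H_jw_j|_1\lesssim e^{-2\mu j}$ and $|H_jw_j|_2\lesssim e^{-2\mu j}d^{-1/2}$. The bounds on $Q$ and $\Phi^{-1}$ then give
\begin{equation}\label{eq:K}
|\mathcal Kg|_{1,\mu}\lesssim1,\qquad\sum_j|(\mathcal Kg)_j|_2\lesssim d^{-1/2},\qquad\sum_j|(\Phi^{-1}w)_j|_2\lesssim d^{-1}.
\end{equation}

After a time shift, any finite set of coordinates of $(f_s)$ or $(e_s)$ is part of $\mathbf f$ or $\mathbf e$. Hence, for vectors $v$ of the appropriate dimensions,
\begin{equation}\label{eq:sigma}
\sigma(v^\top f)^2\le M|v|_2^2,\qquad\sigma(v^\top e)^2\le M|v|_2^2 .
\end{equation}
Part (i) follows from (\ref{eq:error}), (\ref{eq:K}), (\ref{eq:sigma}), and the triangle inequality for $\sigma$.

For part (ii), put $v=H(H^\top H)^{-1}a$. Then
\begin{equation}\label{eq:v}
H^\top v=a,\qquad |v|_2^2\le M|a|_2^2/d .
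\end{equation}
Thus $\|v\|_\Sigma\lesssim|a|_2$ and $v^\top\Sigma\mathcal Ka=a^\top\Phi a\ge|a|_2^2/M$. The Cauchy--Schwarz inequality gives the claim.

For part (iii), put $v=Q\,\Cov(\mathbf e,u_0)$ and $\beta^u=v-\mathcal KH^\top v$. Then $\Sigma\beta^u=\Psi v=\Cov(z_0,u_0)$, so $\beta=\Gamma\theta+\beta^u$. We have $|v|_{1,\nu}\le M\eta$ and $|H^\top v|_*\le M|v|_{1,\nu}$. The first bound in (\ref{eq:K}) completes the proof.
\end{proof}

\section{Proofs of upper bounds}

We first record some consequences of (\ref{eq:sigma}). Each indicator has $\sigma(x_{\cdot,i})\lesssim1$, and therefore
\begin{equation}\label{eq:basic}
\sigma(Zb)\lesssim|b|_1,\qquad\|b\|_\Sigma\lesssim\|b\|_{2,1}.
\end{equation}
Put $t_j^2=|H_j^\top b_j|_2^2+|b_j|_2^2$. Then $\sigma(Zb)\le\sqrt M\sum_jt_j$ and $\|b\|_\Sigma^2\ge M^{-1}\sum_jt_j^2$. A vector in $\cB$ involves at most $J+q$ lags, so
\begin{equation}\label{eq:window}
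\sigma(Zb)^2\lesssim\ell\,\|b\|_\Sigma^2,\qquad b\in\cB .
\end{equation}

Let $\bar\Gamma$, $\bar\beta^u$, and $\bar\beta=\bar\Gamma\theta+\bar\beta^u$ be the truncations of $\Gamma$, $\beta^u$, and $\beta$ to $\cB$. Take $c_J\ge2/\mu$. By Theorem~\ref{thm:weights}, the discarded parts have $\ell_1$ norm $\lesssim N^{-2}$. Since $d\le MN$ and $n\le N^2$, we have $N^{-2}\lesssim\eps_nd^{-1/2}$. Define
\[
\zeta_s=F_s-\bar\Gamma^\top z_s,\qquad\xi_t=y_t-\bar\beta^\top z_{mt}.
\]
Theorem~\ref{thm:weights}, equation (\ref{eq:basic}), and the orthogonality of projection errors give, for all $b\in\cB$,
\begin{equation}\label{eq:resid}
\sigma(\zeta_k)\lesssim d^{-1/2},\qquad\sigma(\xi)\lesssim1,\qquad|\E[\zeta_{0,k}b^\top z_0]|\vee|\E[\xi_0b^\top z_0]|\lesssim N^{-2}\|b\|_{2,1}.
\end{equation}

\begin{lemma}\label{lem:conc}
With probability at least $1-1/N$, the following hold for all $b\in\cB$, $w\in\R^N$, $p\in\{T,n\}$, $k\in[r(q+1)]$, and $0\le j\le q$:
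\begin{enumerate}
\item[(a)] $\big|\|Zb\|_p^2-\|b\|_\Sigma^2\big|\le\frac12\|b\|_\Sigma^2+C(\ell^2/p)\|b\|_{2,1}^2$;
\item[(b)] $|\langle\xi,Zb\rangle_T|\le C\eps_T\|b\|_{2,1}$ and $|\langle\zeta_k,Zb\rangle_n|\le C\eps_nd^{-1/2}\|b\|_{2,1}$;
\item[(c)] $\|w^\top e_{\cdot-j}\|_n^2\le C|w|_2^2+C(\ell^2/n)|w|_1^2$;
\item[(d)] $\max_{i,i'}|\hat V_{ii'}-V_{ii'}|\le C\eps_n$, where $V=\Var(x_0)$.
\end{enumerate}
The constant $C$ depends only on $r,q,M,\nu,c_J$.
\end{lemma}

\begin{proof}
We use the Hanson--Wright inequality; see \cite{rv}. If $g$ has independent, centered coordinates with sub-Gaussian norms at most $M$, then for every matrix $A$ and $x>0$, with probability at least $1-2e^{-x}$,
\[
|g^\top Ag-\E g^\top Ag|\le CM^2(\|A\|_F\sqrt x+\|A\|x).
\]
Let $U$ and $U'$ be scalar processes that are linear in the shocks, with constant variances and covariance. Over the $p$ sample dates, write them as $\mathsf Ug$ and $\mathsf U'g$. Then $\|\mathsf U\|\le\sigma(U)$, $\|\mathsf U'\|\le\sigma(U')$, and $\|\mathsf U'\|_F=\sqrt p\,\|U_0'\|_2$. Take $A=\mathsf U^\top\mathsf U'$, and pass to the limit from finitely many shocks. With probability at least $1-2e^{-x}$,
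\begin{equation}\label{eq:HW}
|\langle U,U'\rangle_p-\E[U_0U_0']|\lesssim\sigma(U)\left(\|U_0'\|_2\sqrt{x/p}+\sigma(U')\,x/p\right).
\end{equation}

For (a), take $U=U'=Zb$ and $x=cp/\ell$ with $c$ small. By (\ref{eq:window}), the deviation is at most $\|b\|_\Sigma^2/4$. For each set of $K$ series, take a $1/4$-net of the $\|\cdot\|_\Sigma$-unit sphere of vectors supported on that set. These nets have at most $N^K9^{KJ}$ points in total. Let $K=\lfloor c'p/\ell^2\rfloor$ with $c'$ small. Then $K\ge2$, as $p\ge\ell^3$ and $N\ge N_0$. The norm of a quadratic form is at most twice its largest absolute value on a $1/4$-net. Hence, outside an event of probability at most $2e^{-cp/(2\ell)}\le N^{-2}$,
\begin{equation}\label{eq:sparse}
\big|\|Zb\|_p^2-\|b\|_\Sigma^2\big|\le\tfrac12\|b\|_\Sigma^2\qquad\text{whenever $b$ uses at most $K$ series.}
\end{equation}

We extend this to all $b\neq0$ by Maurey's sampling argument, as in the transfer principle of \cite{oliveira}. Let $\mathsf q(b)$ be either of the quadratic forms $\frac12\|b\|_\Sigma^2\pm(\|Zb\|_p^2-\|b\|_\Sigma^2)$. Let $v_1,\dots,v_K$ be independent random vectors. With probability $|b_{[i]}|_2/\|b\|_{2,1}$, each equals $\|b\|_{2,1}b_{[i]}/|b_{[i]}|_2$ on group $i$ and zero elsewhere. They have mean $b$. By (\ref{eq:sparse}) and (\ref{eq:basic}), taking expectations over the $v_l$ only,
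\[
0\le\E\,\mathsf q\Big(\frac1K\sum_{l=1}^Kv_l\Big)=\Big(1-\frac1K\Big)\mathsf q(b)+\frac1K\E\,\mathsf q(v_1)\le\Big(1-\frac1K\Big)\mathsf q(b)+\frac CK\|b\|_{2,1}^2 .
\]
This proves (a). The same argument, applied to $w^\top e_{s-j}$ with groups of size one, proves (c).

For (b), take $U=\xi$ or $U=\zeta_k$, and $U'=Zv$, where $v$ is a Euclidean unit vector supported on one group. Then $\|U_0'\|_2\lesssim1$ and $\sigma(U')\lesssim\sqrt\ell$. With $x=C\ell$, the right side of (\ref{eq:HW}) is $\lesssim\sigma(U)\sqrt{\ell/p}$, because $p\ge\ell^2$. A union bound over $1/2$-nets of the $N$ unit spheres, which have at most $N5^J$ points, and (\ref{eq:resid}) give (b). Finally, (d) follows from (\ref{eq:HW}) with $x=4\ell$ and a union bound over pairs of series. The total failure probability is $\lesssim N^{-2}$.
\end{proof}

For the rest of this section we work on the event of Lemma~\ref{lem:conc}.

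\begin{lemma}\label{lem:pca}
If $d_q\ge1/\eps_T$, then $O=W^\top\Lambda$ satisfies $\|O\|\vee\|O^{-1}\|\le\sqrt{2M}$, and every column $w$ of $W$ satisfies $|w|_1\lesssim1$ and $|w|_2^2\lesssim1/d_q$.
\end{lemma}

\begin{proof}
Write $V=L+\Psi_0$, where $L=\Lambda\Var(f_0)\Lambda^\top$ and $\Psi_0=\Var(e_0)$. The matrix $L$ has $r$ eigenvalues of at least $d_q/M^2$, and $|L_{ii'}|\le M|\Lambda_i|_2|\Lambda_{i'}|_2$. The absolute row sums of $\Psi_0$ are at most $M$.

Choose $c_\tau$ so that the bound in Lemma~\ref{lem:conc}(d) is at most $\tau/2$. Considering retained and discarded entries separately gives $|\tilde V_{ii'}-V_{ii'}|\le|V_{ii'}|\wedge2\tau$. Consequently,
\[
|\tilde V_{ii'}-L_{ii'}|\le(|L_{ii'}|\wedge2\tau)+2|\Psi_{0,ii'}|,\qquad|\tilde V_{ii'}|\le2|V_{ii'}| .
\]
The matrix with entries $|L_{ii'}|\wedge2\tau$ has squared Frobenius norm at most $2\tau\sum_{i,i'}|L_{ii'}|\le2\tau Md_q^2$. Since $\eps_n\le\eps_T\le1/\ell$ and $N\ge N_0$,
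\[
\|\tilde V-L\|\le\sqrt{2\tau M}\,d_q+2M\le d_q/(4M^2).
\]
By Weyl's inequality, $\hat\mu_r\ge3d_q/(4M^2)\ge4M$. This gives the bound on $|w|_2$. It also gives $W^\top\tilde VW=I$ and $\|W^\top(\tilde V-L)W\|\le1/3$. Hence $O\Var(f_0)O^\top$ has spectrum in $[2/3,4/3]$, which proves the bounds on $O$. Lastly, each eigenvector satisfies
\[
\hat\mu_k|v_k|_1=|\tilde Vv_k|_1\le2Md_q\sum_i|\Lambda_i|_2|v_{k,i}|+2M|v_k|_1\le2(Md_q)^{3/2}+2M|v_k|_1 .
\]
Thus $|v_k|_1\lesssim\sqrt{d_q}$, and $|w|_1\lesssim1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Put $\Delta=\hat\beta-\bar\beta$. Since $\|\bar\beta-\beta\|_\Sigma^2\lesssim N^{-4}\le\ell^2/T$, it is enough to bound $\|\Delta\|_\Sigma^2$.

\smallskip\noindent\emph{A bound at every factor strength.} By (\ref{eq:omega}) and Theorem~\ref{thm:weights}, $\Omega(\bar\beta)\lesssim1$. By the constraints, $\|\hat\Gamma\hat a\|_{2,1}\lesssim1$. Compare $(\hat a,\hat b)$ with $(0,\bar\beta)$ in Step 3. For $c_\lambda$ large, Lemma~\ref{lem:conc}(b) gives
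\[
\|Z\Delta\|_T^2+2\lambda\Omega(\hat b)\le2\langle\xi,Z\Delta\rangle_T+2\lambda\Omega(\bar\beta)\le\lambda\Omega(\hat b)+C\lambda .
\]
Hence $\Omega(\hat b)\lesssim1$, $\|\Delta\|_{2,1}\lesssim1$, and $\|Z\Delta\|_T^2\lesssim\eps_T$. By Lemma~\ref{lem:conc}(a),
\begin{equation}\label{eq:slow}
\|\Delta\|_\Sigma^2\lesssim\eps_T+\ell^2/T\lesssim\eps_T .
\end{equation}
The same argument with $a$ fixed at zero proves both claims about $\hat\beta^{\rm dir}$. If $d_q<1/\eps_T$, then $D^{-1}\wedge\eps_T=\eps_T$, and (\ref{eq:slow}) proves the claim about $\hat\beta$. From now on suppose that $d_q\ge1/\eps_T$, and put
\[
\rho=\frac{\eps_n}{\sqrt d}+\frac1{d_q}+\frac{\ell^2}T\le3\eps_T\le\frac3\ell .
\]

\smallskip\noindent\emph{Accuracy of Step 2.} Let $\mathsf O=I_{q+1}\otimes O$ and $\Gamma^\circ=\bar\Gamma\mathsf O^\top$. Then
\[
\tilde F_s=\Gamma^{\circ\top}z_s+\mathsf O\zeta_s+\omega_s ,
\]
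where $\omega_s$ stacks $W^\top e_{s-j}$ for $0\le j\le q$. By Lemmas~\ref{lem:conc}(c) and \ref{lem:pca}, each coordinate satisfies $\|\omega_k\|_n^2\lesssim\rho$. For $B$ large, every column of $\Gamma^\circ$ is feasible in Step 2. Hence $\Delta_k=\hat\Gamma_k-\Gamma_k^\circ$ has $\|\Delta_k\|_{2,1}\le2B$, and by Lemma~\ref{lem:conc}(b),
\[
\|Z\Delta_k\|_n^2\le2\langle(\mathsf O\zeta)_k+\omega_k,Z\Delta_k\rangle_n\le C\eps_nd^{-1/2}+2\|\omega_k\|_n\|Z\Delta_k\|_n .
\]
Thus $\|Z\Delta_k\|_n^2\lesssim\rho$. Applying Lemma~\ref{lem:conc}(a), first with $p=n$ and then with $p=T$, we get
\begin{equation}\label{eq:step2}
\|\Delta_k\|_\Sigma^2\vee\|Z\Delta_k\|_T^2\lesssim\rho .
\end{equation}
As $\rho\le3/\ell$ and $N\ge N_0$, Theorem~\ref{thm:weights}(ii) and Lemma~\ref{lem:pca} now give, for all $a$,
\begin{equation}\label{eq:nondeg}
\|\hat\Gamma a\|_\Sigma\ge\|\Gamma\mathsf O^\top a\|_\Sigma-C(N^{-2}+\sqrt\rho)|a|_2\gtrsim|a|_2 .
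\end{equation}

\smallskip\noindent\emph{Accuracy of Step 3.} Put $a^\circ=(\mathsf O^\top)^{-1}\theta$, which is feasible for $B$ large, and
\[
\Delta^\circ=\hat\Gamma a^\circ+\bar\beta^u-\bar\beta=(\hat\Gamma-\Gamma^\circ)a^\circ .
\]
By (\ref{eq:step2}), $\|\Delta^\circ\|_\Sigma^2\vee\|Z\Delta^\circ\|_T^2\lesssim\rho$. By Theorem~\ref{thm:weights}(iii), $\Omega(\bar\beta^u)\lesssim\eta$. Comparing $(\hat a,\hat b)$ with $(a^\circ,\bar\beta^u)$ gives
\begin{equation}\label{eq:step3}
\|Z\Delta\|_T^2+2\lambda\Omega(\hat b)\le\|Z\Delta^\circ\|_T^2+2\langle\xi,Z(\Delta-\Delta^\circ)\rangle_T+2\lambda\Omega(\bar\beta^u).
\end{equation}
We have $\Delta-\Delta^\circ=\hat\Gamma(\hat a-a^\circ)+\hat b-\bar\beta^u$. By (\ref{eq:nondeg}) and (\ref{eq:basic}),
\[
\|\hat\Gamma(\hat a-a^\circ)\|_{2,1}\lesssim|\hat a-a^\circ|_2\lesssim\|\hat\Gamma(\hat a-a^\circ)\|_\Sigma\lesssim\|\Delta\|_\Sigma+\sqrt\rho+\Omega(\hat b)+\eta .
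\]
Lemma~\ref{lem:conc}(b) therefore gives
\[
|\langle\xi,Z(\Delta-\Delta^\circ)\rangle_T|\le C_1\eps_T\big(\|\Delta\|_\Sigma+\sqrt\rho+\Omega(\hat b)+\eta\big),
\]
where $C_1$ does not depend on $c_\lambda$. For $c_\lambda\ge C_1$, the term in $\Omega(\hat b)$ is absorbed by the left side of (\ref{eq:step3}). Using Lemma~\ref{lem:conc}(a), $\|\Delta\|_{2,1}\lesssim1$, and $\eps_T^2\le\rho$, we conclude that
\[
\|\Delta\|_\Sigma^2\lesssim\rho+\eta\,\eps_T+\sqrt\rho\,\|\Delta\|_\Sigma .
\]
Hence $\|\Delta\|_\Sigma^2\lesssim\rho+\eta\,\eps_T$. The result follows because $1/d_q\le D^{-1}\wedge\eps_T$.
\end{proof}

\section{Proofs of lower bounds}

All our examples perturb the following base model. The vectors $f_s\sim N(0,I_r)$ and $e_s\sim N(0,I_N)$ and the errors $u_t\sim N(0,1)$ are independent of each other and over time. The target is $y_t=f_{mt,1}+u_t$. The sets $S_1,\dots,S_r\subset[N]$ are disjoint and of size $D$, and column $l$ of $\Lambda$ is $\one_{S_l}$. In each $S_l$, exactly $d$ series have delay zero, and the others have delay one. Let $S$ be the set of series in $S_1$ with delay zero. The remaining $N'\ge N/2$ series form the \emph{pool}. They have zero loadings and delay zero.

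Let $\delta=a\one_A$, where $a>0$ and $A$ is a subset of the pool of size $k$. We use three perturbations, none of which changes the delays. In each, $\Var(e_s)=I+E$, where the absolute row sums of $E$ are at most $1/2$. The operator $\Psi$ is block diagonal, with principal submatrices of $I+E$ as blocks, so $\|\Psi\|_\nu\vee\|\Psi^{-1}\|_\nu\le2$. The other requirements of $\cP(d,D,\eta)$ follow from $M\ge2r$. We write $\mathrm{KL}$ for the Kullback--Leibler divergence of the perturbed law of the sample from the base law.

\smallskip\noindent
\emph{Model I.} Let $k\ge d$ and $ka\le1/4$, and put $E=-\one_S\delta^\top-\delta\one_S^\top$. The variable $g=d^{-1}\one_S^\top x_0+\delta^\top x_0$ has covariance $1+d^{-1}-|\delta|_2^2$ with $x_{0,i}$ for each $i\in S$. It is uncorrelated with all other coordinates of $z_0$. The target $y_0$ has covariance one with the former coordinates and zero with the latter. Hence
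\[
\beta^\top z_0=\kappa g,\qquad\kappa=(1+d^{-1}-ka^2)^{-1}\in[1/2,1].
\]
The sample is a function of $f$, $u$, and at most $2n$ of the vectors $e_s$. Since $x-\log(1+x)\le x^2$ for $|x|\le1/2$,
\[
\mathrm{KL}\le n\{\mathrm{tr}\,E-\log\det(I+E)\}\le n\|E\|_F^2=2nd\,ka^2 .
\]

\smallskip\noindent
\emph{Model II.} Let $k\ge D$ and $ka\le1/4$. Replace the first column of $\Lambda$ with $\one_{S_1}+\delta$, and put $E=-\one_{S_1}\delta^\top-\delta\one_{S_1}^\top-\delta\delta^\top$. The law of the panel $(x_s)$ is then exactly the base law. Given the panel, the $y_t$ are independent and Gaussian. Their means are $(1+D)^{-1}\one_{S_1}^\top x_{mt}+\delta^\top x_{mt}$, and their variance is $v_0-|\delta|_2^2$, where $v_0=1+(1+D)^{-1}$. Hence
\[
\mathrm{KL}=-\tfrac T2\log(1-|\delta|_2^2/v_0)\le Tka^2 .
\]

\smallskip\noindent
\emph{Model III.} Let $ka\le\eta$ and $E=0$, and add $\delta^\top e_{mt}$ to $u_t$. Then $\mathrm{KL}=Tka^2/2$.

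\smallskip
Models I and II belong to $\cP(d,D,0)$. In Models II and III the pool is white noise independent of the other series, and we set $\kappa=1$. In all three models, the Kalman weights on the pool at lag zero equal $\kappa\delta$, and $\Sigma\succeq I/2$. Writing $b_{\rm pool}$ for these coordinates of $b$, we have
\begin{equation}\label{eq:pool}
\cE(b)\ge\tfrac12|b-\beta|_2^2\ge\tfrac12|b_{\rm pool}-\kappa\delta|_2^2 .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
The largest of the three terms in (\ref{eq:rate}) is at least $\cR/3\ge\ell/T$. We choose the model according to which term is largest. Let $c_1\in(0,1/4]$ be a small constant.

If the first term is largest, then $\eps_nd^{-1/2}\ge\ell/n$, so $d\le n/\ell$. Use Model I with $k=\lceil\sqrt{dn/\ell}\,\rceil\ge d$ and $a=c_1/k$. By (\ref{eq:rich}), $k\le N^{1-\epsilon}$. Also, $\mathrm{KL}\le2c_1^2k\ell$.

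If the second term is largest, use Model II with $k=D\vee\lceil1/\eps_T\rceil$ and $a=c_1/k$. Then $\mathrm{KL}\le c_1^2T/k\le c_1^2k\ell$. When $k>N^{1-\epsilon}$, condition (\ref{eq:rich}) gives $T\le k^2$, and so $\mathrm{KL}\le c_1^2k$.

If the third term is largest, then $\eta\ge\eps_T$. Use Model III with $k=\lfloor\eta/\eps_T\rfloor$ and $a=c_1\eps_T$. Then $1\le k\le N^{1-\epsilon}$ and $\mathrm{KL}\le c_1^2k\ell$.

In every case $k\le N/16\le N'/8$, and
\[
ka^2\ge c_1^2\cR/6,\qquad\mathrm{KL}\le\frac{4c_1^2}{\epsilon}\,k\log\Big(1+\frac N{4k}\Big).
\]
We use the sparse Varshamov--Gilbert lemma; see \cite{rh}, Chapter 4. For $1\le k\le N'/8$, it provides a family $\mathcal F$ of $k$-subsets of an $N'$-set, with pairwise symmetric differences of size at least $k/2$, such that
\[
\log|\mathcal F|\ge\frac k8\log\Big(1+\frac{N'}{2k}\Big)\ge\frac k8\log\Big(1+\frac N{4k}\Big)\ge\frac18\log\Big(1+\frac N4\Big).
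\]
For $c_1$ small and $N_0$ large, $\mathrm{KL}+\log2\le\frac12\log|\mathcal F|$. By Fano's inequality, every estimator of $A\in\mathcal F$ errs with probability at least $1/2$ for some $A$.

The number $\kappa$ does not depend on $A$, and the vectors $\kappa a\one_A$, $A\in\mathcal F$, are at squared distance at least $ka^2/8$ from each other. Given $\hat b$, estimate $A$ by the vector nearest to $\hat b_{\rm pool}$. If this estimate is wrong, then $|\hat b_{\rm pool}-\kappa\delta|_2^2\ge ka^2/32$. By (\ref{eq:pool}), $\cE(\hat b)\ge ka^2/64\gtrsim\cR$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:compare}]
(i) Take Model I with $k=d$ and $a=1/(4d)$. The weights $\beta^{\rm diag}$ are those of the base model, and they vanish on the pool. By (\ref{eq:pool}), $\cE(\beta^{\rm diag})\ge1/(128d)$.

For the upper bound, take any model in $\cP(d,D,0)$. Let $\Psi'$ be $\Psi$ with the entries linking different series set to zero. Its spectrum lies in $[1/M,M]$. The weights $\beta^{\rm diag}$ minimize
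\[
\mathsf q(b)=(\theta-H^\top b)^\top\Phi(\theta-H^\top b)+b^\top\Psi'b .
\]
Moreover, $\cE(b)\le\E(\theta^\top F_0-b^\top z_0)^2\le M^2\mathsf q(b)$ for every $b$. By (\ref{eq:v}), $\min_b\mathsf q(b)\lesssim1/d$.

\smallskip
(ii) Take Model I with $k=d\vee\lceil1/\eps_T\rceil$, $a=1/(4k)$, and any fixed $A$. Then $k=o(T/\ell^2)$, and $k\le N^{1-\epsilon}$ by (\ref{eq:rich}). The weights $\beta$ are supported at lag zero, so $\bar\beta=\beta$. Also, $|\beta|_1\le5/4$.

The residuals $\xi_t$ are i.i.d.\ Gaussian with variance between one and two. They are uncorrelated with, and hence independent of, all the series in the pool. Given $\xi$, the scores $\langle\xi,x_{\cdot,i}\rangle_T$ of these series are therefore i.i.d.\ $N(0,\|\xi\|_T^2/T)$. For large $N$, a standard normal variable exceeds $\sqrt{\epsilon\ell}$ with probability at least $N^{-2\epsilon/3}$. Hence, with probability tending to one, the pool contains a $k$-set $A'$, disjoint from $A$, whose scores all exceed $\sqrt{\epsilon/2}\,\eps_T$. The sum of the scores over $A$ is $O_P(\sqrt{k/T})=o_P(k\eps_T)$.

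Let $\pi$ be a permutation that exchanges the series in $A$ with those in $A'$ and fixes the others. Put $v=\pi\beta-\beta$, which equals $\kappa a(\one_{A'}-\one_A)$ at lag zero and vanishes elsewhere. With probability tending to one, the event of Lemma~\ref{lem:conc} holds, and
\begin{equation}\label{eq:lucky}
\langle\xi,Zv\rangle_T\gtrsim\eps_T,\qquad|v|_2\le k^{-1/2}.
\end{equation}
The rest of the argument is deterministic.

Let $\check b$ be a minimizer for some symmetric penalty. Put $\Delta=\check b-\beta$, $v'=\pi\Delta-\Delta$, and
\[
X^2=\cE(\check b)+\frac{\ell^2}T\big(1+\|\check b\|_{2,1}^2\big).
\]
By (\ref{eq:pool}) and Lemma~\ref{lem:conc}(a), $|\Delta|_2\vee\|Z\Delta\|_T\lesssim X$. By convexity and symmetry, the penalty is at most $\mathrm{pen}(\check b)$ on the segment from $\check b$ to $\pi\check b=\check b+v+v'$. The derivative of the squared loss along this segment must then be nonnegative at $\check b$, that is,
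\begin{equation}\label{eq:foc}
\langle\xi-Z\Delta,Z(v+v')\rangle_T\le0 .
\end{equation}
The vectors $v$ and $v'$ are supported on $2k$ series of the pool, where $\|\cdot\|_\Sigma=|\cdot|_2$, and $|v'|_2\le2|\Delta|_2$. Since $k\ell^2\le T$, Lemma~\ref{lem:conc} gives
\[
\|Z(v+v')\|_T\lesssim k^{-1/2}+X,\qquad|\langle\xi,Zv'\rangle_T|\lesssim\eps_T\sqrt k\,X .
\]
Together with (\ref{eq:lucky}) and (\ref{eq:foc}), these bounds yield
\[
\eps_T\lesssim\eps_T\sqrt k\,X+X(k^{-1/2}+X).
\]
Dividing by $\eps_T\ge1/k$ gives $1\lesssim\sqrt k\,X+kX^2$. Hence $X^2\gtrsim1/k\gtrsim d^{-1}\wedge\eps_T$. As $\ell^2/T=o(1/k)$, this proves the first claim. If $\check b$ uses at most $T$ series, then $\|\check b\|_{2,1}\le|\beta|_1+\sqrt T|\Delta|_2$. Thus $X^2\lesssim\ell^2\cE(\check b)+\ell^2/T$, which proves the second claim.
\end{proof}

It remains to check that the sg-LASSO has a solution using at most $T$ series. Suppose that a solution uses more. The contributions of its active groups to the fitted values are then linearly dependent in $\R^T$, with coefficients $t_i$ that are not all zero. Multiplying group $i$ by $1+\varrho t_i$ leaves the fit unchanged. The penalty is affine in $\varrho$ as long as all multipliers are nonnegative, and its slope is zero by optimality. We can therefore move $\varrho$ until one group vanishes, and repeat. For the constrained form, apply the same argument to a solution with the smallest value of $\Omega$.

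\end{document}
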